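\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{hyp}[thm]{Hypothesis}
\newtheorem{que}{Question}

\newcommand{\dft}[1]{\textbf{\textit{#1}}}
\newcommand{\shSM}{\mathrm{\#SM}}
\newcommand{\shP}{\mathrm{\#P}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\calG}{\mathcal{G}}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\fw}{fw}
\DeclareMathOperator{\down}{down}
\DeclareMathOperator{\ind}{ind}

\title{Stable Matchings on Restricted Graphs:\\
Structure and the Complexity of Exact Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The acceptable pairs of a stable matching instance form a bipartite graph. Cheng and Rosenbaum asked for which families of graphs the stable matchings can be counted efficiently, either exactly or approximately. We answer the question for exact counting with strict preferences. The answer covers every family of graphs, under a circuit lower bound hypothesis and with quasi-polynomial time as the measure of efficiency.

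The relevant parameter is not treewidth. It is the \emph{2-factor width} $\fw(G)$, the largest treewidth of a subgraph of $G$ whose vertices can be covered by disjoint cycles. We prove the following.
\begin{enumerate}
\item On a graph $G$ with $N$ vertices, stable matchings can be counted in time $N^{O(\fw(G)+1)}$.
\item If $\fw(G)$ exceeds a fixed polynomial in $k$, then $G$ has disjoint cycles that are joined by single edges in the pattern of a subdivided $k\times k$ grid.
\item Assume that satisfiability needs circuits of size $2^{s^\delta}$ for some $\delta>0$ and all large input lengths $s$. Then counting stable matchings on a family of graphs takes quasi-polynomial time if and only if the family has polylogarithmic 2-factor width.
\end{enumerate}
For minor-closed families, and for families defined by finitely many forbidden subgraphs, counting takes polynomial time exactly when the 2-factor width is bounded, unless $\shP$ has polynomial-size circuits. Counting is $\shP$-complete on square grids and on planar graphs of maximum degree $3$.
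\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

An instance of the stable marriage problem has two ingredients. One is a bipartite graph that records which men and women find each other acceptable. The other is a ranking, by each agent, of his or her neighbors. Every instance has a stable matching~\cite{GS}, and many have exponentially many. Irving and Leather~\cite{IL} identified the stable matchings with the downsets of the \emph{rotation poset}. They also showed that every finite poset occurs, and concluded that counting stable matchings ($\shSM$) is $\shP$-complete. This hardness is inherited by fair solutions such as the median stable matchings~\cite{TS,Cheng}.

One may hope to escape it by restricting either ingredient. Restrictions on the rankings were studied by Bhatnagar et al.~\cite{BGR}, by Chebolu et al.~\cite{CGM}, and by Cheng and Rosenbaum~\cite{CR}. The last paper shows that several such restrictions still realize every poset. It also shows that one restriction, bounded \emph{range}, corresponds to rotation posets of bounded pathwidth and makes counting tractable.

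The first open question of~\cite{CR} concerns the other ingredient. It asks on which families of bipartite graphs $\shSM$ can be solved or approximated efficiently, and mentions planar graphs and graphs of bounded genus as candidates. In many markets the graph is fixed by geography or eligibility while the rankings are arbitrary, so this is a natural way to ask where the difficulty comes from.

Experience with other counting problems suggests that the answer should be bounded treewidth. That guess is wrong. Subdivide every edge of a complete graph once. The result has large treewidth, yet for every choice of rankings its stable matchings arise from independent binary choices on disjoint cycles. We find the correct parameter and show that it accounts for the complexity of exact counting on every family of graphs.

\subsection{Our Contributions}

A \dft{2-factor} of a graph is a set of disjoint cycles covering all of its vertices. We define the \dft{2-factor width} of $G$ by
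\[
\fw(G)=\max\{\tw(G[U]) \mid U\subseteq V(G),\ G[U]\text{ has a 2-factor}\},
\]
where $\tw$ denotes treewidth and the empty graph has treewidth $0$. Always $\fw(G)\le\tw(G)$, with equality for Hamiltonian graphs and for regular bipartite graphs of degree at least $2$. On the other hand, $\fw(G)\le2$ whenever no two vertices of degree at least $3$ are adjacent.

\paragraph{An algorithm.} The man-optimal and woman-optimal stable matchings differ on a union of disjoint cycles, and only the agents on those cycles matter. Dynamic programming therefore counts stable matchings in time $N^{O(\fw(G)+1)}$ on a graph $G$ with $N$ vertices (cf.\ Theorem~\ref{thm:algorithm}). This part is easy. The substance of the paper is that no family of graphs is tractable for a different reason.

\paragraph{A grid theorem for 2-factors.} A graph of large 2-factor width may come with a useless 2-factor, such as a single Hamiltonian cycle, which by itself supports only two stable matchings. We show that a useful system of cycles can always be found. If $\fw(G)\ge k^{c}$ for an absolute constant $c$, then $G$ has disjoint cycles joined by single edges in the pattern of a subdivided $k\times k$ grid (cf.\ Theorem~\ref{thm:grid}). It is essential that the cycles are joined by edges. An edge can enforce precedence between two rotations, while a longer path of degree-$2$ vertices cannot.

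As a consequence, on graphs of bounded degree, $\fw(G)$ is polynomially related to the largest treewidth of the Hasse diagram of a rotation poset realized on $G$ (cf.\ Corollary~\ref{cor:posets}). This is an analogue for graphs of the relation between range and pathwidth in~\cite{CR}.

\paragraph{Hardness on an arbitrary graph.} The lengths and orientations of the paths in this grid are dictated by $G$, and $\shSM$ has no weights with which to correct them. We show that deleting parts of the grid is enough to simulate arbitrary weights modulo most primes in a polynomial range. As a result, a $\shP$-complete problem on inputs of size $m$ reduces, with advice, to $\shSM$ on \emph{any one} bipartite graph $G$ with $N$ vertices and $\fw(G)\ge(m\log N)^{O(1)}$ (cf.\ Theorem~\ref{thm:reduction}). The reduction changes only the rankings.

\paragraph{The classification.} These results combine as follows.
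\begin{itemize}
\item Assume that satisfiability needs circuits of size $2^{s^\delta}$ at all large lengths $s$ (Hypothesis~\ref{hyp}). For every family $\calG$ of bipartite graphs, $\shSM$ on $\calG$ is solvable in quasi-polynomial time if and only if $\calG$ has polylogarithmic 2-factor width (cf.\ Theorem~\ref{thm:main}). No closure, density or decidability assumption is made on $\calG$.
\item If $\calG$ is defined by finitely many forbidden subgraphs, then $\shSM$ on $\calG$ is solvable in polynomial time when the 2-factor width is bounded. Otherwise it is $\shP$-hard under reductions with polynomial advice (cf.\ Corollary~\ref{cor:forbidden}).
\item The same dichotomy holds for minor-closed families, without advice. In particular, $\shSM$ is $\shP$-complete on planar graphs, and hence on graphs of any fixed genus (cf.\ Corollary~\ref{cor:planar}).
\end{itemize}
The algorithms and hardness results also apply to finding generalized median stable matchings. We do not resolve the part of the question of~\cite{CR} that concerns approximation.

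\subsection{Related Work}

Our conversion of cycles into preferences (Lemma~\ref{lem:realize}) is the generic construction of Cheng and Rosenbaum~\cite{CR}, carried out inside a prescribed graph. They used it to realize every poset on a graph of maximum degree $3$ that depends on the poset. Gupta et al.~\cite{GSZ} studied hard optimization variants of stable marriage parameterized by the treewidth of the acceptability graph and of the rotation poset. Eppstein~\cite{Epp} studied the graph formed by the stable pairs of an instance. He observed that its nontrivial components have 2-factors, and he characterized the lattices that arise when it is planar. These papers give no lower bound for arbitrary families of graphs.

Lower bounds that hold for all families of large treewidth are known for problems whose input includes constraints or weights. Examples are constraint satisfaction~\cite{Marx} and inference in graphical models~\cite{CSH}. A polylogarithmic threshold appears in the work of Kreutzer and Tazari~\cite{KT} on monadic second-order logic. The result closest to our Section~\ref{sec:counting} is that of Amarilli and Monet~\cite{AM}, who count \emph{weighted} matchings on families of large treewidth and use the weights to undo subdivisions. We have to manufacture the weights. Our character sum estimate for this purpose follows a standard method, used for similar equations by S\'ark\"ozy~\cite{Sar}.

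Our grid theorem builds on the polynomial grid minor theorem of Chekuri and Chuzhoy~\cite{CC}. Its proof is similar in spirit to the theorem of Chudnovsky et al.~\cite{CDKS} on grid immersions, where a fourth path must also be attached near a vertex of a wall. There the extra path comes from edge-connectivity. Here it comes from the 2-factor.

\subsection{Paper Overview}

Section~\ref{sec:background} contains definitions and the results that we quote. Section~\ref{sec:cycles} relates stable matchings to systems of disjoint cycles. Section~\ref{sec:grid} proves the grid theorem. Section~\ref{sec:counting} proves that counting downsets is hard on arbitrary oriented subdivisions, and can be read independently of Section~\ref{sec:grid}. Section~\ref{sec:implications} derives the classification, and Section~\ref{sec:discussion} lists open questions.

\section{Background and Preliminaries}
\label{sec:background}

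Graphs are finite and simple. Paths and cycles are \emph{disjoint} if they share no vertex. A graph is \emph{subcubic} if its maximum degree is at most $3$. Logarithms are binary.

\subsection{Stable Matchings on Graphs}

Let $G$ be a bipartite graph whose two sides are the men and the women. In an \dft{instance on $G$}, each agent strictly ranks all of his or her neighbors, and prefers any of them to being unmatched. An edge \dft{blocks} a matching if its two ends prefer each other to their current situations. A matching is \dft{stable} if no edge blocks it. For a family $\calG$, the problem \dft{$\shSM$ on $\calG$} asks for the number of stable matchings of a given instance on a graph in $\calG$.

We use the following classical facts~\cite{GS,GSo,GI}. All stable matchings match the same agents. One of them, $\mu_0$, is best for every man and worst for every woman, and another, $\mu_z$, has the opposite property. Both can be found in polynomial time.

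Suppose an instance has $Z$ stable matchings and $1\le i\le Z$. Each man lists his partners in these $Z$ matchings from best to worst, with repetitions. Giving each man the $i$th entry of his list yields a stable matching~\cite{TS}, the \dft{$i$th generalized median}. The index $i$ is given in binary.

A \dft{downset} of a digraph $D$ is a set of vertices that contains the tail of each arc whose head it contains. We write $\down(D)$ for the number of downsets, and identify a downset with its $0$--$1$ indicator function.

\subsection{Grids and Cycle Models}

\begin{dfn}
A \dft{cycle model} of a graph $\Gamma$ in a graph $G$ consists of a subdivision $\Gamma'$ of $\Gamma$, pairwise disjoint cycles $C_x$ of $G$ for $x\in V(\Gamma')$, and for each edge $xy$ of $\Gamma'$ an edge of $G$ between $C_x$ and $C_y$.
\end{dfn}

If $G$ has a cycle model of $\Gamma$, then $\fw(G)\ge\tw(\Gamma)$, since $\Gamma$ is a minor of the subgraph induced by the cycles. For treewidth and dynamic programming over tree decompositions, see~\cite{Cygan}.

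\begin{thm}[Chekuri \& Chuzhoy~\cite{CC}]
\label{thm:cc}
There is a constant $c$ such that, for $k\ge2$, every graph of treewidth at least $k^c$ has the $k\times k$ grid as a minor.
\end{thm}

\begin{thm}[Valiant~\cite{Val}; Tamassia \& Tollis~\cite{TT}]
\label{thm:drawing}
Given a planar subcubic graph on $n$ vertices, one can find in polynomial time a subdivision of it in a grid of side $n^{O(1)}$.
\end{thm}

\subsection{Counting and Character Sums}

Let $\ind(J)$ be the number of independent sets of a graph $J$. Hardness always refers to polynomial-time Turing reductions.

\begin{thm}[Xia et al.~\cite{XZZ}]
\label{thm:is}
Computing $\ind(J)$ is $\shP$-complete for planar subcubic graphs $J$.
\end{thm}

\begin{thm}[Weil; see {\cite[Theorem~5.41]{LN}}]
\label{thm:weil}
Let $\omega$ be a multiplicative character of $\F_p$ of order $e>1$, with $\omega(0)=0$. Let $f\in\F_p[x]$ have $d$ distinct roots in its splitting field, and suppose that $f$ is not a constant times an $e$th power. Then $\bigl|\sum_{x\in\F_p}\omega(f(x))\bigr|\le(d-1)\sqrt p$.
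\end{thm}

The following hypothesis is used only in Theorem~\ref{thm:main}.

\begin{hyp}
\label{hyp}
There is $\delta>0$ such that, for all sufficiently large $s$, no circuit of size $2^{s^\delta}$ decides satisfiability of Boolean formulas of length $s$.
\end{hyp}

\section{From Stable Matchings to Cycles and Back}
\label{sec:cycles}

\begin{thm}
\label{thm:algorithm}
Let $G$ have $N$ vertices and maximum degree at most $\Delta$, where $\Delta\ge2$. For any instance on $G$, one can count the stable matchings, and find any generalized median, in time $\Delta^{O(\fw(G))}N^{O(1)}$. A uniformly random stable matching can be sampled in the same expected time.
\end{thm}

\begin{proof}
Let $U$ be the set of agents whose partners in $\mu_0$ and $\mu_z$ differ. The symmetric difference of $\mu_0$ and $\mu_z$ is a 2-factor of $G[U]$, so $\tw(G[U])\le\fw(G)$.

Every stable matching agrees with $\mu_0$ and $\mu_z$ outside $U$. On $U$ it is a perfect matching $\nu$ that is blocked by no edge of $G[U]$ and gives each agent at least his or her worst stable partner. Conversely, extend any such $\nu$ by $\mu_0$ outside $U$. A blocking edge whose woman is outside $U$ would block $\mu_z$, and one whose man is outside $U$ would block $\mu_0$. So the extension is stable.

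Give each agent in $U$ a variable that ranges over the neighbors in $U$ who are no worse than that agent's worst stable partner. For each edge $mw$ of $G[U]$, require that $m$ chooses $w$ if and only if $w$ chooses $m$, and that the edge does not block. The solutions are exactly the matchings $\nu$. A tree decomposition of $G[U]$ of width $O(\fw(G))$ can be found in time $2^{O(\fw(G))}N^{O(1)}$~\cite{Cygan}, and dynamic programming over it counts and samples solutions within the stated time. Fixing one variable gives the number of stable matchings containing a given pair. These numbers determine the generalized medians.
\end{proof}

For the other direction, take disjoint cycles in a bipartite graph $G$, and a set $E'$ of edges each of which joins two different cycles. Their \dft{precedence digraph} has the cycles as vertices. Each edge of $E'$ gives an arc from the cycle containing its woman to the cycle containing its man.

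\begin{lem}[Cf.~{\cite[Section~3]{CR}}]
\label{lem:realize}
If the precedence digraph $D$ is acyclic, one can construct in polynomial time an instance on $G$ whose lattice of stable matchings is isomorphic to the lattice of downsets of $D$.
\end{lem}

\begin{proof}
Split each cycle $C$ into two perfect matchings $C^0$ and $C^1$. A man on $C$ ranks his $C^0$-partner first, then his neighbors along $E'$, then his $C^1$-partner, and then all remaining neighbors. A woman on $C$ does the same with $C^0$ and $C^1$ interchanged. Agents on no cycle rank their edges according to one fixed ordering of $E(G)$.

Let $\mu$ be stable. A woman on $C$ is the first choice of her $C^0$-partner, so $\mu$ gives her someone at least as good. Likewise a man on $C$ gets someone at least as good as his $C^1$-partner. Hence every agent on a cycle is matched along a cycle edge or an edge of $E'$.

Suppose $\mu$ uses an edge of $E'$. Among the cycles incident to used edges of $E'$, let $C$ come first in a topological order of $D$. Some woman of $C$ is then matched outside $C$, but no man of $C$ is. This is impossible, because $C$ has equally many men and women. So $\mu$ restricts to $C^0$ or $C^1$ on each cycle $C$. On the remaining agents, $\mu$ is stable for a common ordering of the edges, so it is the greedy matching for that ordering.

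Consider any matching of this form. No cycle edge blocks it, since one end has its first choice. An edge outside $E'$ and the cycles does not block it either: an end on a cycle prefers its partner, and the greedy matching is stable among the other agents. An edge of $E'$ with arc $C\to C'$ blocks exactly when the matching uses $C^0$ and $(C')^1$. Thus the matching is stable if and only if the cycles on which it uses $C^1$ form a downset. Larger downsets are worse for the men.
\end{proof}

\section{From 2-Factors to Grids of Cycles}
\label{sec:grid}

In this section graphs need not be bipartite.

\begin{thm}
\label{thm:grid}
There is a constant $c$ such that, for $k\ge2$, every graph $G$ with $\fw(G)\ge k^c$ has a cycle model of the $k\times k$ grid.
\end{thm}

Fix a subgraph $H$ of $G$ that has a 2-factor $F$ and satisfies $\tw(H)=\fw(G)$. A \dft{chain} from a vertex $u$ to a vertex $v$ is a sequence $C_1,\dots,C_r$ of distinct cycles of $F$, avoiding $u$ and $v$, such that consecutive members of $u,C_1,\dots,C_r,v$ are joined by an edge of $H$. We allow $r=0$, in which case $uv$ is an edge. Chains will play the role of the subdivided edges of the grid. The cycles for the vertices of the grid will be new.

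The proof has three steps. We choose a wall that uses as few edges outside $F$ as possible, and find chains in every part of it. We then confine many of these chains, with the paths needed to reach them, to separate boxes. Finally we route cycles through the boxes.

\subsection{Walls and Hooks}

The \dft{wall of size $L$} has vertices $(x,y)$ with $0\le x<2L$ and $|y|\le L$. Its edges join $(x,y)$ to $(x+1,y)$, and join $(x,y)$ to $(x,y+1)$ when $x+y$ is even. It is a triangle-free subcubic subgraph of a grid. A graph with a subcubic minor contains a subdivision of that minor. So by Theorem~\ref{thm:cc}, $H$ contains a subdivision of the wall once $\tw(H)\ge L^{O(1)}$. We will take $L=O(k^7)$.

Among all subdivisions of the wall in $H$, let $W$ have the \emph{fewest edges outside $F$}. We call the images of the vertices of the wall \dft{nodes} and the images of its edges \dft{wires}. Two nodes are \emph{neighbors} if a wire joins them. The set of inner vertices of a wire $Q$ is $Q^\circ$. For a node $u$ with three wires, $S(u)$ is the union of these wires, including their ends.

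\begin{dfn}
A \dft{hook} at $u$ consists of a wire $Q$ from $u$ to a neighbor $c$, together with the following.
\begin{enumerate}
\item A path $R$, the \dft{tail}, from $c$ to a vertex $z$ of $W$ outside $S(u)$. The inner vertices of $R$ lie in $Q^\circ$ or outside $W$. The edges of $R$ outside $W$ belong to $F$. We call $z$ the \dft{tip}.
\item A chain from $u$ to a vertex $v$ of $R$. Each of its cycles avoids $R$, meets $Q^\circ$, and meets $W$ nowhere else.
\end{enumerate}
\end{dfn}

\begin{lem}
\label{lem:hooks}
Every $9\times9$ block of nodes away from the boundary of the wall contains a node with a hook.
\end{lem}

\begin{proof}
Call $(u,Q)$ a \emph{candidate} if $u$ is in the block and $Q$ is a wire whose edge at $u$ is not in $F$. Fix a candidate. Let $c$ be the other end of $Q$, and let $a,b$ be the other neighbors of $u$.

Call a cycle of $F$ \emph{private} if it meets $Q^\circ$ and meets $W$ nowhere else. Let $v$ be the first vertex of $Q$ after $u$ that is not on a private cycle. The private cycles through the vertices between $u$ and $v$ contain a chain from $u$ to $v$. If $v=c$, we obtain a hook by taking as tail an edge of $W$ at $c$ that is not in $Q$.

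So assume $v\in Q^\circ$. Follow the cycle of $F$ through $v$ in both directions, until it first meets $W$ outside $Q^\circ$, at vertices $z_1$ and $z_2$. These may coincide. Let $Z$ be the part of the cycle traversed, and let $v^*$ be the vertex of $Z$ in $Q^\circ$ that is closest to $c$ along $Q$. The choice of $W$ has two consequences.

\begin{enumerate}
\item[(i)] \emph{If $z_i\in S(u)$, then $z_i\in\{a,b,c\}$.} Otherwise $z_i$ is $u$ or an inner vertex of the wire to $a$ or $b$. Replace the part of $Q$ from $u$ to $v^*$ by the part of $Z$ from $z_i$ to $v^*$. This gives a subdivision of the wall in which $z_i$ takes the place of $u$. It has gained only edges of $F$ and has lost the first edge of $Q$, a contradiction.
\item[(ii)] \emph{No cycle of the chain meets $Q$ after $v$.} Otherwise let $y$ and $y'$ be the first and last vertices of $Q$ on such a cycle. The part of $Q$ between them contains $v$, and hence an edge outside $F$. Replacing it by an arc of the cycle again gives a contradiction.
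\end{enumerate}

Call the candidate \emph{spoiled} if, for some $i$, we have $z_i\in\{a,b,c\}$ and the corresponding end edge of $Z$ is not in $W$. Suppose it is not spoiled. An end edge of $Z$ that lies in $W$ must be the last edge of $Q$. So by (i), each $z_i$ is outside $S(u)$, except that one of them may be $c$, reached directly from $v^*$. We can therefore number the ends so that $z_1\notin S(u)$ and $z_1,v,v^*,z_2$ occur in this order on $Z$, possibly with $v=v^*$. Follow $Q$ from $c$ to $v^*$ and then $Z$ from $v^*$ to $z_1$. This path contains $v$, and by (ii) it avoids the chain. It is the tail of a hook.

It remains to find a candidate that is not spoiled. For a node $u$, let $j(u)\le2$ be the number of edges of $F$ at $u$ that are not in $W$. A node $u$ of the block has $3-(2-j(u))=1+j(u)$ candidates. Charge each spoiled candidate $(u,Q)$ to a pair $(z_i,e)$ that spoils it, where $e$ is the end edge of $Z$. This pair determines $Q$: following $F$ from $z_i$ along $e$, the next vertex of $W$ is in $Q^\circ$. It also determines $u$, since $z_i$ is a neighbor of $u$ and the wall has no triangle. So no pair is charged twice.

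At most $36$ nodes outside the block have a neighbor in it. With sums taken over the block, there are $81+\sum j(u)$ candidates, and at most $72+\sum j(u)$ of them are spoiled.
\end{proof}

\begin{lem}
\label{lem:disjoint}
Consider two hooks with disjoint wires $Q,Q'$ and tips $z\notin Q'$ and $z'\notin Q$. Their tails and the cycles of their chains are pairwise disjoint, except that $z$ may equal $z'$.
\end{lem}

\begin{proof}
The cycles of the two chains are different cycles of $F$, so they are disjoint. The first tail meets $W$ only in $Q\cup\{z\}$, and the second only in $Q'\cup\{z'\}$. This settles the vertices of $W$.

Let $x$ be a vertex of the first tail outside $W$. That tail contains the path of $F$ that runs from $x$ in both directions until it meets $W$. One end of this path is in $Q$. So $x$ is not on a cycle of the second chain. If $x$ were on the second tail, that tail would contain the same path and would meet $Q$, which it does not.
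\end{proof}

\subsection{Confining Hooks to Boxes}

The \dft{cell} $(i,y)$ consists of the nodes $(2i,y)$ and $(2i+1,y)$ and the wire between them. The cells form a square grid, in which adjacent cells are joined by exactly one wire. From now on rows, columns and distances refer to this grid. For a set $X$ of cells, $W[X]$ is the union of these cells and the wires between them. Disjoint paths or cycles of cells yield disjoint paths or cycles in $W$. The \emph{position} of a vertex of $W$ is its cell if it lies in one, and otherwise the cell at either end of its wire.

The tip of a hook can be anywhere in the wall. We need it to be near the hook, in the following sense.

\begin{dfn}
A \dft{$t$-array} consists of a rectangle $\Omega$ of cells and $t$ rectangles inside it, called \dft{boxes}. The boxes occupy the same rows, and are at distance at least $10k$ from each other and from the boundary of $\Omega$. Each box $X$ comes with
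\begin{itemize}
\item a node $u$ in $X$ at distance at least $8$ from its boundary, and a wire $Q$ from $u$ to a node $c$;
\item a path $R$ from $c$ to a vertex $z$ of $W[X]$ outside $S(u)$;
\item a chain from $u$ to a vertex of $R$.
\end{itemize}
The inner vertices of $R$ and the cycles of the chain meet $W[\Omega]$ only in $Q^\circ$. The $t$ paths and all cycles of the $t$ chains are pairwise disjoint.
\end{dfn}

\begin{lem}
\label{lem:array}
For each $t\ge1$ there is $L=O(kt^3)$ for which $W$ has a $t$-array.
\end{lem}

\begin{proof}
Put $q=60t$, $g=2q^2$, $n=2g+(t+1)(2g+2)$ and $L=100k(n+1)$. By Lemma~\ref{lem:hooks}, there are hooks at nodes $u_1,\dots,u_n$ such that $u_s$ is within $4$ rows of row $0$ and within $4$ columns of column $100ks$. Call a tip \emph{high} if it is more than $30k$ rows from row $0$, on either side.

\emph{Either the tips are already confined, or many lie in a separate region.} Suppose first that at least $2g$ tips are high. Then $g$ of them are on the same side, say above. Let $\Omega$ consist of the rows $|y|\le20k$, and $\Omega'$ of the rows $y\ge25k$.

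Otherwise, assign to each hook whose tip is not high the interval of columns spanned by its node and its tip, extended by $30k$ on both sides. If $t+2$ of these intervals are disjoint, discard the first and the last. For each of the others, take the box with rows $|y|\le31k$ whose columns extend $10k$ beyond the node and the tip. By Lemma~\ref{lem:disjoint} this is a $t$-array, with $\Omega$ the whole wall, and we are done.

If no $t+2$ intervals are disjoint, then $t+1$ columns meet all of them. So some column $\xi$ lies in $2g+2$ intervals. At most two of the corresponding nodes are within $90k$ columns of $\xi$. Hence $g$ of the others lie on the same side of $\xi$, say the left. Their tips are in columns at least $\xi-30k$. Let $\Omega$ consist of the columns up to $\xi-50k$, and $\Omega'$ of the columns from $\xi-40k$ onward.

In both remaining cases we have disjoint rectangles $\Omega,\Omega'$ and $g$ hooks whose nodes are well inside $\Omega$ and whose tips lie in the connected graph $W[\Omega']$.

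\emph{Pairing the tails.} By Lemma~\ref{lem:disjoint}, these tails are disjoint apart from their tips. Their last edges are in $F$, so at most two share a tip. Keep $q^2$ hooks with distinct tips. Their tails, together with a spanning tree of $W[\Omega']$, form a tree of maximum degree at most $4$. The first vertex $c$ of each tail is a leaf. List these leaves in depth-first order. By the Erd\H{o}s--Szekeres theorem, some $q$ of them are listed from left to right, or from right to left, in the wall.

Take the smallest subtree containing these $q$ leaves and suppress its vertices of degree $2$. Fewer than $2q$ edges remain. The $q-1$ paths between consecutive leaves use each edge at most twice, and each vertex at most four times. So at least $q/2-1$ of the paths have at most $8$ edges, and each of those meets at most $27$ other paths. Since $(q/2-1)/28\ge t$, we can greedily choose $t$ disjoint paths.

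Each chosen path joins two hooks, and consists of their tails and a path in $W[\Omega']$. The column intervals spanned by the $t$ pairs of nodes are disjoint. For each pair, take the box with rows $|y|\le10k$ whose columns extend $10k$ beyond the two nodes. Use the node, wire and chain of the first hook. For $R$, follow the chosen path from the first hook until it first meets the wire of the second. The required disjointness follows from Lemma~\ref{lem:disjoint} and the disjointness of $W[\Omega]$ and $W[\Omega']$.
\end{proof}

\subsection{Routing the Cycles}

The \dft{ring} of a box $X$ is the cycle of cells immediately surrounding it. On each side of $X$ choose a middle cell. The node of this cell whose wire leads to the ring is a \dft{peg}.

\begin{lem}
\label{lem:pegs}
Let $X,u,z$ be as in an array, and let $a,b,c$ be the neighbors of $u$. Then $W[X]$ has four disjoint paths from $\{a,b,c,z\}$ to the four pegs that meet $S(u)$ only in $a,b,c$.
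\end{lem}

\begin{proof}
Delete from $W[X]$ all vertices of $S(u)$ except $a,b,c$. By Menger's theorem, it suffices to show that no set $Y$ of at most three vertices separates $\{a,b,c,z\}$ from the pegs. If $Y=\{a,b,c\}$, this holds because $W[X]-S(u)$ is connected and contains $z$.

Suppose $Y\ne\{a,b,c\}$. In the coordinates of the wall let $u=(x,y)$. By symmetry, its neighbors are $(x-1,y)$, $(x+1,y)$ and $(x,y+1)$. From the first, one path runs left along row $y$, and another steps down and runs left along row $y-1$. From the second, two such paths run right. From the third, two paths run left and right along row $y+1$. These six paths reach the sides of $X$ and share only their starting points. To meet both paths from a given start, $Y$ must contain that start or two other vertices of those paths. So one of the six paths avoids $Y$.

The four outermost layers of cells of $X$ give four disjoint connected subgraphs, each of which meets all six paths. From each peg, the four cells leading straight inward give a connected subgraph that meets every layer. These four \emph{spokes} are also disjoint. Hence $Y$ misses a layer and a spoke, and these connect our path to a peg.
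\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
Take a $t$-array with $t=6k^2$. By Lemma~\ref{lem:array} this needs $L=O(k^7)$, so a polynomial lower bound on $\tw(H)$ suffices.

\emph{Switches.} In each box, join two of the paths of Lemma~\ref{lem:pegs} by the wires from $a$ through $u$ to $b$, and join the other two by $R$. We obtain two disjoint paths that pair up the pegs. The chain of the box avoids both and leads from one to the other.

Extend the four ends into the ring and along it to the next corner cell, either all clockwise or all counterclockwise. If the paths pair adjacent sides of the box, one of these choices joins the two top corners to each other and the two bottom corners to each other. Call such a box \emph{straight}. Otherwise the paths join opposite corners, and we call the box \emph{crossed}.

Two successive crossed boxes, connected along the top and bottom rows of their rings, behave like one straight box, for which we use the chain of the first. There are $2k^2$ straight boxes or $4k^2$ crossed ones. In either case we get $2k^2$ \emph{switches}, ordered from left to right. Each switch carries an upper and a lower path across it, with a chain between the two. The cells of unused boxes are treated as ordinary cells.

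\emph{Lanes.} Let the grid have vertices $(\alpha,\beta)$ with $0\le\alpha,\beta<k$. Say that $(\alpha,\beta)$ has \emph{lane} $\alpha+\beta$ and \emph{time} $\alpha-\beta$. Each edge joins consecutive lanes, and we define its time as the average of the times of its ends. Assign the edges to distinct switches, from left to right in order of time. The edges at a vertex of time $\tau$ have times $\tau\pm\frac12$, while distinct vertices in one lane differ in time by at least $2$. So the vertices of one lane use disjoint intervals of switches.

We now draw $4k-2$ disjoint \emph{tracks} from left to right through $\Omega$, two consecutive tracks for each lane. At the switch of an edge, the two adjacent tracks that belong to its two lanes use the two paths of the switch. The other tracks pass horizontally above or below. All tracks are horizontal in the column just before and the column just after each switch.

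Between switches, the tracks change rows inside a rectangle with at least $4k$ columns. This is possible by Menger's theorem: fewer than $4k-2$ cells miss some column, some starting row and some finishing row. Planarity preserves the order of the tracks.

For each vertex of the grid, take the two tracks of its lane from the column before its first switch to the column after its last. Join them by vertical paths of cells in these two columns. This gives pairwise disjoint cycles of $H$, one for each vertex. For each edge of the grid, the chain of its switch leads from the cycle of one end to the cycle of the other. By the definition of an array, the cycles of these chains are disjoint from each other and from the cycles just built. Together they form a cycle model of the grid.
\end{proof}

\section{From Oriented Subdivisions to Independent Sets}
\label{sec:counting}

A cycle model of $\Gamma$ in a bipartite graph has a precedence digraph that is an orientation of a subdivision of $\Gamma$. We control neither the orientation nor the lengths of the paths. We can, however, discard cycles and edges, and the next theorem shows that this suffices.

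\begin{thm}
\label{thm:subdivision}
Given a planar subcubic graph $J$ on $m$ vertices and a sufficiently large integer $N\ge m$, one can construct in time $N^{O(1)}$ a planar subcubic graph $\Gamma$ on $O(m\log N)$ vertices with the following property. Given any orientation $D$ of any subdivision of $\Gamma$ with at most $N$ vertices, one can compute $\ind(J)$ in time $N^{O(1)}$, using an oracle for $\down(D')$ on acyclic subdigraphs $D'$ of $D$.
\end{thm}

\subsection{Zigzags}

The \dft{matrix} $T$ of an oriented path has rows and columns indexed by $\{0,1\}$. The entry $T_{st}$ counts the downsets of the path in which the first vertex has value $s$ and the last has value $t$. It is a product of the matrices
\[
\begin{pmatrix}1&0\\1&1\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}1&1\\0&1\end{pmatrix},
\]
one for each forward or backward arc. Hence $\det T=1$. The path is a \dft{zigzag} if it has arcs in both directions, and then all entries of $T$ are positive integers.

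\begin{lem}
\label{lem:zigzag}
For every planar subcubic graph $\Gamma_0$ there is a planar subcubic graph $\Gamma$, larger by a constant factor, with the following property. Every oriented subdivision of $\Gamma$ contains a subdivision of $\Gamma_0$ in which each edge is a zigzag. This subdigraph is acyclic and can be found in polynomial time.
\end{lem}

\begin{proof}
Replace each edge $xy$ by the edges $xx'$, $x'a$, $x'b$, $ab$, $ay'$, $by'$, $y'y$, using four new vertices. In an oriented subdivision, the routes $xx'aby'y$ and $xx'bay'y$ begin with the same arc and traverse $ab$ in opposite directions. So they are not both directed paths, and we keep one that is a zigzag. Any cycle in the result contains a whole zigzag, so it is not directed.
\end{proof}

The next lemma shows that arbitrary vertex weights would turn a sequence of zigzags into the constraint that defines independent sets.

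\begin{lem}
\label{lem:edge}
For any zigzag matrices $T_0,\dots,T_9$ there are invertible rational diagonal matrices $E_1,\dots,E_9$ with
\[
T_0E_1T_1E_2\cdots E_9T_9=K,\qquad\text{where } K=\begin{pmatrix}1&1\\1&0\end{pmatrix}.
\]
They can be computed with $O(1)$ arithmetic operations.
\end{lem}

\begin{proof}
Call a matrix a \emph{corner matrix} if its lower right entry is its only zero entry. Any corner matrix can be turned into any other by multiplying on both sides by invertible diagonal matrices.

Let $T,T'$ be zigzag matrices, and put $\lambda=-T_{10}T'_{01}/(T_{11}T'_{11})$. The matrix $T\,\mathrm{diag}(1,\lambda)\,T'$ has lower right entry $0$ and determinant $\lambda\ne0$. Its upper left entry is
\[
\frac{T_{00}T_{11}T'_{00}T'_{11}-T_{01}T_{10}T'_{01}T'_{10}}{T_{11}T'_{11}}>0,
\]
so it is a corner matrix. Choose $E_2,E_4,E_6,E_8$ in this way. By choosing the other five diagonal matrices, we can then make $E_1T_1\cdots T_8E_9$ equal to any product of four corner matrices.

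It remains to write $X=T_0^{-1}KT_9^{-1}$ as such a product. An invertible matrix $A$ with no zero entry is a product of two corner matrices:
\[
A=\begin{pmatrix}A_{01}&\det A/A_{11}\\A_{11}&0\end{pmatrix}
\begin{pmatrix}A_{10}/A_{11}&1\\1&0\end{pmatrix}.
\]
Each row of $X$ is orthogonal to at most one of the vectors $(1,i)$ with $i\in\{1,2,3,4\}$. Let $Y$ have as columns two of these vectors that are orthogonal to neither row. Then $XY$ and $Y^{-1}$ have no zero entries, and $X=(XY)Y^{-1}$.
\end{proof}

\subsection{Simulating Weights}

A \dft{branch at $x$} is an oriented tree with $x$ as a leaf. Let $Z_s$ be the number of its downsets in which $x$ has value $s$. Attaching the branch to a digraph at $x$ gives $x$ the weights $(Z_0,Z_1)$. The \dft{ratio} of the branch is $Z_1/Z_0$.

Suppose a branch begins with a zigzag from $x$ to $y$ with matrix $T$. Then $(Z_0,Z_1)^{\mathsf T}$ is $T$ times the coordinatewise product of the weight vectors of the branches hanging at $y$. If $r$ is the product of their ratios, the whole branch therefore has ratio
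\[
T(r)=\frac{T_{10}+T_{11}r}{T_{00}+T_{01}r}.
\]

We use the following trees, each rooted at a leaf $x$.
\begin{itemize}
\item A \dft{comb} of length $0$ is a single edge. A comb of length $\ell$ is an edge $xy$, with a comb of length $\ell-1$ and one further edge, a \dft{tooth}, hanging at $y$.
\item A \dft{tuner} of height $0$ is a comb of length $\ell$. A tuner of height $i$ is an edge $xy$ with two tuners of height $i-1$ hanging at $y$.
\end{itemize}
Suppose every edge has been replaced by a zigzag. A \dft{configuration} is obtained by choosing, for each tooth, either to delete it or to keep only its first arc.

\begin{lem}
\label{lem:comb}
The $2^\ell$ configurations of a comb of length $\ell$ have distinct ratios.
\end{lem}

\begin{proof}
For a zigzag matrix $T$, the map $r\mapsto T(r)$ is injective on $(0,\infty)$. Its image is the open interval from $T_{10}/T_{00}$ to $T_{11}/T_{01}$. The quotient of these endpoints is $1+1/(T_{01}T_{10})\le2$.

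By induction, the comb of length $\ell-1$ has $2^{\ell-1}$ distinct ratios, and they all lie in one such interval. Keeping the first arc of the new tooth multiplies each of them by the same factor, $2$ or $1/2$, which moves them out of that interval. This gives $2^\ell$ distinct products, and the last zigzag keeps them distinct.
\end{proof}

These ratios are positive and may be extremely close together, so they need not approximate the weights required by Lemma~\ref{lem:edge}. We work modulo a prime $p$ instead. If $(Z_0,Z_1)\not\equiv(0,0)$, the ratio is a well-defined element of $\F_p\cup\{\infty\}$. Each zigzag permutes this set, since $\det T=1$.

\begin{lem}
\label{lem:expand}
Let $T$ be an invertible $2\times2$ matrix over $\F_p$ with no zero entry. Let $A,B,C\subseteq\F_p^*$ each have at least $6p^{2/3}$ elements. Then fewer than $p/13$ elements of $\F_p^*$ are not of the form $T(ab)\,c$ with $a\in A$, $b\in B$ and $c\in C$.
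\end{lem}

\begin{proof}
We may assume that the three sets have the same size $n\ge6p^{2/3}$. Let $\Lambda$ be the set of missing elements. For a multiplicative character $\chi$, write $\chi(A)=\sum_{a\in A}\chi(a)$. For $x\in\F_p^*$, put $f_\chi(x)=\chi(T(x))$ if $T(x)\in\F_p^*$, and $f_\chi(x)=0$ otherwise.

Let $\chi$ be nontrivial and let $\psi$ be any character. Write $\chi=\omega^j$ and $\psi=\omega^i$, where $\omega$ has order $p-1$, $1\le j\le p-2$ and $1\le i\le p-1$. Then
\[
f_\chi(x)\psi(x)=\omega\bigl((T_{10}+T_{11}x)^j\,(T_{00}+T_{01}x)^{p-1-j}\,x^i\bigr).
\]
This polynomial has three distinct roots, one of multiplicity $j$. So $|\sum_x f_\chi(x)\psi(x)|\le2\sqrt p$ by Theorem~\ref{thm:weil}. Expanding $f_\chi$ in characters, and using Cauchy--Schwarz and Parseval, we get
\[
\Bigl|\sum_{a\in A,\,b\in B}f_\chi(ab)\Bigr|
\le\frac{2\sqrt p}{p-1}\sum_\psi|\psi(A)|\,|\psi(B)|\le2n\sqrt p .
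\]

The equation $T(ab)c=\lambda$ has no solution with $\lambda\in\Lambda$. By orthogonality,
\[
0=\frac1{p-1}\sum_\chi\Bigl(\sum_{a,b}f_\chi(ab)\Bigr)\chi(C)\overline{\chi(\Lambda)}.
\]
The trivial character contributes at least $(n^2-2n)n|\Lambda|/p\ge n^3|\Lambda|/(2p)$. By Cauchy--Schwarz and Parseval again, the others contribute at most $2n\sqrt p\sqrt{n|\Lambda|}$ in absolute value. Hence $|\Lambda|\le16p^3/n^3<p/13$.
\end{proof}

\begin{lem}
\label{lem:tuner}
Consider a tuner of height $4$ and a prime $p$ dividing no entry of its zigzag matrices. Suppose each of its $16$ combs has at least $6p^{2/3}+2$ distinct ratios in $\F_p^*$. Then every element of $\F_p\cup\{\infty\}$ is the ratio of a configuration.
\end{lem}

\begin{proof}
The hypothesis forces $p>216$. A zigzag sends only two elements of $\F_p^*$ outside $\F_p^*$. So each tuner of height $1$ has at least $6p^{2/3}$ ratios in $\F_p^*$. Its ratios have the form $T(ab)$, where $a$ and $b$ are ratios of its combs.

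By Lemma~\ref{lem:expand}, each tuner of height $2$ therefore has at least $p-3-p/13>(p-1)/2$ ratios in $\F_p^*$. The product of two such sets is all of $\F_p^*$. So a tuner of height $3$ with first zigzag $T$ attains every ratio except possibly $T(0)$ and $T(\infty)$, both of which lie in $\F_p^*$.

Products of the ratios of two tuners of height $3$ thus include $0$, $\infty$ and all of $\F_p^*$. The first zigzag of the tuner of height $4$ permutes these values.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:subdivision}]
Choose $\ell$ with $N^9\le2^\ell<2N^9$. Replace each edge of $J$ by a path with ten edges. At each of the nine inner vertices, attach a tuner of height $4$ with combs of length $\ell$. The resulting graph $\Gamma_0$ is planar and subcubic, and has $O(m\log N)$ vertices. Let $\Gamma$ be given by Lemma~\ref{lem:zigzag}.

Given $D$, pass to a subdivision of $\Gamma_0$ by zigzags. For each edge of $J$, compute the matrices $E_1,\dots,E_9$ of Lemma~\ref{lem:edge}. All downset counts are at most $2^N$, so all numbers here have $O(N)$ bits.

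Call a prime $p$ between $N^{12}$ and $2N^{12}$ \emph{good} if
\begin{enumerate}
\item it divides no entry of a zigzag matrix, and no numerator or denominator of a diagonal entry of any $E_i$; and
\item every comb of length $\ell$ has at least $2^{\ell-1}$ distinct ratios in $\F_p^*$.
\end{enumerate}
The first condition excludes $O(N^2)$ primes. For the second, form the integer $Z_0Z_1$ for each configuration of each comb, and the integer $Z_0Z_1'-Z_1Z_0'$ for each pair of configurations of the same comb. There are at most $N4^\ell$ such integers. They are nonzero by Lemma~\ref{lem:comb}, and each has at most $2N$ prime divisors. For a given $p$, discard one configuration for each of these integers that $p$ divides. The remaining configurations of a comb have distinct ratios in $\F_p^*$. So a prime that fails the second condition divides more than $2^{\ell-1}$ of the integers, and there are at most $4N^22^\ell<8N^{11}$ such primes.

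The interval contains $\Omega(N^{12}/\log N)$ primes. For large $N$, at least $m$ of them are good, and exhaustive search finds them in time $N^{O(1)}$.

Fix a good prime $p$. Since $p^{2/3}=O(N^8)$, Lemma~\ref{lem:tuner} applies to every tuner. Each tuner has $2^{16\ell}=N^{O(1)}$ configurations. Find one whose weight vector is congruent to $\kappa$ times the diagonal of the corresponding $E_i$, for some $\kappa\in\F_p^*$. Let $D_p$ be the acyclic subdigraph of $D$ defined by these choices.

Fix the values of the vertices of $J$ and sum over all other vertices of $D_p$. By Lemma~\ref{lem:edge},
\[
\down(D_p)\equiv\Bigl(\prod\kappa\Bigr)\sum_{\sigma\in\{0,1\}^{V(J)}}\ \prod_{xy\in E(J)}K_{\sigma(x)\sigma(y)}
=\Bigl(\prod\kappa\Bigr)\ind(J)\pmod p,
\]
where the first product runs over all tuners. One oracle call thus gives $\ind(J)\bmod p$. Since $\ind(J)\le2^m$, the Chinese remainder theorem recovers it from $m$ good primes.
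\end{proof}

\section{Algorithmic Implications}
\label{sec:implications}

\subsection{Arbitrary Families of Graphs}

\begin{thm}
\label{thm:reduction}
There are a constant $c$ and a polynomial-time oracle algorithm with the following property. Let $G$ be a bipartite graph with $N\ge2$ vertices, let $m\ge2$, and suppose $\fw(G)\ge(m\log N)^c$. Then there is an advice string of length $N^{O(1)}$, depending only on $G$ and $m$, with which the algorithm computes $\ind(J)$ for every planar subcubic graph $J$ on at most $m$ vertices. The oracle counts the stable matchings of instances on $G$. An oracle that finds generalized medians of instances on $G$ may be used instead.
\end{thm}

\begin{proof}
By Theorem~\ref{thm:drawing}, there is $k=(m\log N)^{O(1)}$ such that, for every $J$, we can find in the $k\times k$ grid a subdivision of the graph $\Gamma$ of Theorem~\ref{thm:subdivision} that leaves a vertex unused. If $c$ is large enough, then $N$ is large and Theorem~\ref{thm:grid} gives a cycle model of this grid in $G$. The advice consists of $G$ and this model.

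Restrict the model to a cycle model of $\Gamma$, and let $D$ be its precedence digraph. It has at most $N$ vertices. Any acyclic subdigraph $D'$ of $D$ is the precedence digraph of some of the cycles and edges of the model. By Lemma~\ref{lem:realize}, one oracle call gives $\down(D')$. Now apply Theorem~\ref{thm:subdivision}.

For generalized medians, add to $D'$ an isolated vertex, represented by an unused cycle $C$. The instance has $2\down(D')$ stable matchings, and its $i$th generalized median contains $C^0$ exactly when $i\le\down(D')$. Doubling $i$ until this fails and then using binary search finds $\down(D')$, using only valid indices.
\end{proof}

A family $\calG$ has \dft{polylogarithmic 2-factor width} if there is $b$ such that $\fw(G)\le(\log|V(G)|)^b$ for all sufficiently large $G\in\calG$. Quasi-polynomial time means time $2^{(\log N)^{O(1)}}$.

\begin{thm}
\label{thm:main}
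Assume Hypothesis~\ref{hyp}. For every family $\calG$ of bipartite graphs, the following are equivalent.
\begin{enumerate}
\item $\calG$ has polylogarithmic 2-factor width.
\item $\shSM$ on $\calG$ is solvable in quasi-polynomial time.
\item Generalized medians of instances on $\calG$ can be found in quasi-polynomial time.
\end{enumerate}
\end{thm}

\begin{proof}
The first statement implies the others by Theorem~\ref{thm:algorithm}. Suppose it fails, while one of the two problems is solvable in time $2^{O((\log N)^a)}$ for some $a\ge1$.

By Theorem~\ref{thm:is}, there is a constant $d$ such that satisfiability of formulas of length $s$ reduces to computing $\ind(J)$ for planar subcubic graphs on at most $s^d$ vertices. Put $s=\lceil(\log N)^{(a+1)/\delta}\rceil$. Then $(s^d\log N)^c$ is polylogarithmic in $N$. So there are arbitrarily large $N$ and graphs $G\in\calG$ with $N$ vertices and $\fw(G)\ge(s^d\log N)^c$.

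For such a graph, compose this reduction with Theorem~\ref{thm:reduction} and the assumed algorithm, and hard-wire the advice. We obtain a circuit of size $2^{O((\log N)^a)}<2^{s^\delta}$ for satisfiability at length $s$. This happens for arbitrarily large $s$, contrary to Hypothesis~\ref{hyp}.
\end{proof}

Bounded 2-factor width cannot characterize polynomial time for all families. Indeed, Theorem~\ref{thm:algorithm} runs in polynomial time on graphs of bounded degree and logarithmic width. For two standard kinds of families, however, it does.

\subsection{Forbidden Minors and Forbidden Subgraphs}

The following two corollaries hold for generalized medians as well, with the same proofs.

\begin{cor}
\label{cor:planar}
$\shSM$ is $\shP$-hard on square grids and on planar subcubic bipartite graphs. On the bipartite members of a minor-closed family, $\shSM$ is solvable in polynomial time if the family omits some planar graph, and is $\shP$-hard otherwise. The first case occurs exactly when these graphs have bounded 2-factor width.
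\end{cor}

\begin{proof}
The $2k\times2k$ grid splits into $k^2$ four-cycles that form a cycle model of the $k\times k$ grid. For a subcubic example, replace each vertex of the $k\times k$ grid by a four-cycle with north, east, south and west vertices, and attach each grid edge at the matching vertex. This graph is planar, and it is bipartite because its bounded faces have length $4$ or $8$.

In both cases the graph has $O(k^2)$ vertices and the model is explicit. The proof of Theorem~\ref{thm:reduction} then works with $k=m^{O(1)}$ and needs no advice. A minor-closed family that omits a planar graph omits a grid, so it has bounded treewidth by Theorem~\ref{thm:cc}, and Theorem~\ref{thm:algorithm} applies. Any other minor-closed family contains all grids.
\end{proof}

\begin{cor}
\label{cor:forbidden}
Let $\calG$ be the family of bipartite graphs that contain no member of a given finite set of graphs as a subgraph. If $\calG$ has bounded 2-factor width, then $\shSM$ on $\calG$ is solvable in polynomial time. Otherwise it is $\shP$-hard under reductions with polynomial advice.
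\end{cor}

\begin{proof}
The first claim is Theorem~\ref{thm:algorithm}. For the second, Theorem~\ref{thm:grid} shows that for each $k$ some $G\in\calG$ has a cycle model of the $k\times k$ grid. Take such a $G$ with the fewest vertices, consisting of the model alone. By Theorem~\ref{thm:reduction}, it suffices to show that $G$ has $O(k^2)$ vertices. Let $h\ge3$ bound the number of vertices of a forbidden graph.

Suppose a cycle of the model has $h+3$ consecutive vertices of degree $2$. Shorten this run by two vertices. A subgraph of the new graph with at most $h$ vertices misses a vertex of the run, and so is also a subgraph of $G$. Hence the new graph is in $\calG$, contrary to minimality. At most four edges leave each cycle, so the cycles have length $O(h)$.

A subdivided edge of the grid is thus a sequence of cycles of boundedly many types. Here a type records the cycle, its bipartition, and its entry and exit vertices. If the sequence is long enough in terms of $h$, two disjoint blocks of $h+1$ consecutive cycles have the same sequence of types. Identify the two blocks and delete the cycles between them. A subgraph with at most $h$ vertices misses a cycle of the merged block, so it too occurs in $G$. This again contradicts minimality. Therefore all these sequences have bounded length.
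\end{proof}

\subsection{Rotation Posets Realized on a Graph}

\begin{cor}
\label{cor:posets}
There is $\varepsilon>0$ with the following property. Let $G$ be a bipartite graph of maximum degree $\Delta\ge2$. Let $\tau$ be the largest treewidth of the Hasse diagram of the rotation poset of an instance on $G$. Then $\tau\le\Delta(\fw(G)+1)$, and $\tau\ge\fw(G)^\varepsilon$ if $\fw(G)$ is sufficiently large.
\end{cor}

\begin{proof}
Fix an instance, and let $U$ be as in the proof of Theorem~\ref{thm:algorithm}. Each rotation is a cycle of $G[U]$, and each agent is in fewer than $\Delta$ rotations. Two rotations that are adjacent in the Hasse diagram share an agent or contain the two ends of an edge~\cite[Section~3.2]{GI}. So replacing each agent by its rotations turns a tree decomposition of $G[U]$ into one of the Hasse diagram. This proves the upper bound.

For the lower bound, apply Lemma~\ref{lem:zigzag} to a wall $\Gamma_0$ of size $\fw(G)^{\Omega(1)}$. By Theorems~\ref{thm:grid} and~\ref{thm:drawing}, $G$ has cycles whose precedence digraph $D$ is a subdivision of $\Gamma_0$ by zigzags. Every undirected cycle of $D$ contains at least three zigzags, so its orientation changes at least three times. Hence no arc of $D$ is implied by a longer directed path, and $D$ is a Hasse diagram. By Lemma~\ref{lem:realize}, it is the Hasse diagram of the rotation poset of an instance on $G$.
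\end{proof}

\section{Discussion and Questions}
\label{sec:discussion}

\paragraph{Approximate counting.} Our reduction reads the number of stable matchings modulo primes, so it says nothing about approximation. A long zigzag affects the exact count while transmitting very little correlation. We therefore expect approximate counting to be governed by a different parameter.

\begin{que}
Does $\shSM$ on planar graphs have a fully polynomial randomized approximation scheme?
\end{que}

\paragraph{Computing the width.} Theorem~\ref{thm:algorithm} never needs to know $\fw(G)$, since the instance supplies its own 2-factor. The general reduction does need a cycle model, which it receives as advice.

\begin{que}
Given $G$, can one find in polynomial time a subgraph that has a 2-factor and treewidth $\fw(G)^{\Omega(1)}$?
\end{que}

\paragraph{Polynomial time.} Between bounded and polylogarithmic width, the running time of Theorem~\ref{thm:algorithm} depends on the degrees as well as on the width.

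\begin{que}
Is there a version of 2-factor width, weighted by degrees, that characterizes the families on which $\shSM$ is solvable in polynomial time?
\end{que}

\end{document}
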